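# Minimax Optimality of MultiPPI from One Vanishing Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that subsets of a random vector can be sampled at different costs and that the covariance matrix of the vector is known. Cowen-Breen et al. (2026) showed that the best linear unbiased estimator of a linear function of the mean, which they call MultiPPI, is minimax among all estimators that respect the budget. We give a simpler proof of this theorem, for any number of budget constraints. The lower bound follows from checking that one covariance is zero and expanding one square. It needs no densities, posterior distributions, sufficiency, derivatives or limits of matrices.

## 1 Introduction

A fixed sampling budget often has to be divided between an expensive measurement and several cheap proxies for it. Among linear unbiased estimators, finding the best division is a finite-dimensional optimization problem. The main theorem of Cowen-Breen et al. (2026, Theorem 2) says that, when the covariance is known, allowing nonlinear or biased estimators does not lower the worst-case mean-squared error.

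The substance of the theorem is a lower bound for an arbitrary measurable estimator. Their proof puts a Gaussian prior on the whole mean vector, finds the posterior and its Bayes risk, and passes from a regularized matrix inverse to a pseudo-inverse. A separate argument handles allocations that never observe some coordinate of the target.

We instead write down a centered Gaussian variable $W$ that is uncorrelated with every observation but correlated with the target. It is then independent of the data, so the errors of all estimators have the same inner product with $W$. This forces every error to be large.

Our contributions are the following:

- We prove **one inequality** (Lemma 3) for every estimator and every allocation. The only nontrivial fact it uses is that uncorrelated jointly Gaussian variables are independent.
- We deduce the **full minimax theorem** (Theorem 2). The same moment calculation serves the upper and lower bounds, and the same inequality handles unobserved coordinates.

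## 2 Related work

MultiPPI extends prediction-powered inference (Angelopoulos et al., 2023a,b). In multifidelity Monte Carlo, the same linear estimator is the multilevel best linear unbiased estimator of Schaden and Ullmann (2020). Croci et al. (2023) give its pseudo-inverse form and identify the kernel of the matrix $M$ below. We know of no proof of the minimax theorem in this setting other than that of Cowen-Breen et al. (2026, Appendix F.1).

Other proofs can, however, be assembled from classical parts. The most economical ones we know first restrict the Gaussian mean to a line, following the idea of a hardest one-dimensional subproblem (Stein, 1956). They then apply an argument for the minimaxity of a normal mean. The table lists what each route has to establish when written out.

| Route | Work in the lower bound |
|---|---|
| Cowen-Breen et al. (2026) | Multivariate posterior, Bayes risk, matrix limit, separate treatment of unobserved coordinates |
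| Scalar limit of Bayes rules (Wolfowitz, 1950; Lehmann and Casella, 1998, Ch. 5) | Reduction to a sufficient statistic, normal posterior, Bayes risk, scalar limit |
| Equivariance (Girshick and Savage, 1951; Maruyama and Strawderman, 2018) | Identification of the Pitman estimator, convergence of Bayes risks |
| Information inequality (Hodges and Lehmann, 1951) | Differentiation under the integral, Cramér–Rao bound, differential inequality for the bias |
| Van Trees inequality (Van Trees, 1968; Gill and Levit, 1995; Young, 2026) | Joint density and score, integration by parts, Cauchy–Schwarz, scalar limit |
| This paper | One covariance, one square, scalar limit |

Our ingredients are classical. We keep the restriction to a line, and we average over a widely spread Gaussian mean as Cowen-Breen et al. do. Testing the error against a variable orthogonal to all functions of the data is the principle of Weinstein and Weiss (1988). The closest argument is that of Van Trees: our $W$ equals the joint score used there, which in a Gaussian model is a multiple of the error of the posterior mean. The simplification is that neither description is needed. We read $W$ off from the linear estimator, and its orthogonality reduces to $u_I-u_I=0$.

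## 3 Preliminaries

We use the following textbook fact, which holds because the characteristic function factorizes.

**(G)** If a random vector $Y$ and a random variable $W$ are jointly Gaussian and $\operatorname{Cov}(Y,W)=0$, then they are independent.

The case of a single variable illustrates the mechanism. Take independent standard normals $g,Z_1,\dots,Z_N$, let the unknown mean be $\mu=g/\varepsilon$, and observe $X_j=\mu+Z_j$. The variable $W=\sum_jZ_j-\varepsilon g$ has covariance $1-1=0$ with each $X_j$. By (G), every square-integrable estimator satisfies
$$\mathbb E[(\hat\theta-\mu)W]=-\mathbb E[\mu W]=1 .$$
Its mean-squared error is therefore at least $1/\mathbb EW^2=1/(N+\varepsilon^2)$. As $\varepsilon\to0$, this tends to the variance of the sample mean.

### 3.1 Multiple subsets

Now let $X\in\mathbb R^k$ have mean $\mu$ and covariance $\Sigma\succ0$. The target is $\theta^*=a^\top\mu$ for a fixed $a\in\mathbb R^k$. Let $\mathcal I$ be a family of nonempty subsets of $\{1,\dots,k\}$, and write $x_I=(x_i)_{i\in I}$.

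An *allocation* is a vector $\underline n=(n_I)_{I\in\mathcal I}$ of nonnegative integers. List its queries as $I_1,\dots,I_N$, with each $I$ appearing $n_I$ times. The *data* are
$$X^{(1)}_{I_1},\dots,X^{(N)}_{I_N},$$
where the $X^{(j)}$ are independent copies of $X$. The allocation *covers* $a$ if $\operatorname{supp}(a)\subseteq I_1\cup\dots\cup I_N$.

Let $Q_I$ be the inverse of the principal submatrix of $\Sigma$ on $I$, padded with zeros to size $k\times k$. This is the matrix $\Sigma_I^\dagger$ of Cowen-Breen et al. For $u\in\mathbb R^k$, put
$$M=M(\underline n)=\sum_{j=1}^N Q_{I_j},\qquad T_u(X)=\sum_{j=1}^N u^\top Q_{I_j}X^{(j)} .$$
Since $Q_Ix$ depends only on $x_I$, the statistic $T_u(X)$ is a function of the data.

## 4 Minimax optimality of MultiPPI

Fix costs $c_I\in\mathbb R^m_{\ge0}$ and a budget $B\in\mathbb R^m_{\ge0}$. An allocation is *feasible* if $\sum_In_Ic_I\le B$ in every coordinate.

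**Definition 1.** The class $\Theta_B$ of **budget-satisfying** estimators consists of all measurable functions of the data of a feasible allocation. The subclass $\mathcal L_B$ consists of those of the form
$$\sum_{j=1}^N\frac1{n_{I_j}}\lambda_{I_j}^\top X^{(j)}_{I_j},\qquad \lambda_I\in\mathbb R^{|I|},$$
that are unbiased for $\theta^*$ under every distribution with finite second moments. The estimator $\hat\theta_{\mathrm{MultiPPI}(\Sigma)}$ is any member of $\mathcal L_B$ of least variance under $\Sigma$.

### 4.1 The minimax theorem

Let $\mathcal P_\Sigma$ be the set of distributions on $\mathbb R^k$ with covariance $\Sigma$. Define
$$R(\hat\theta)=\sup_{P\in\mathcal P_\Sigma}\mathbb E_P\big[(\hat\theta-\theta^*)^2\big],\qquad 
\mathcal V_B=\inf_{\substack{\underline n\text{ feasible}\\ \underline n\text{ covers }a}}a^\top M(\underline n)^\dagger a,$$
where $\dagger$ is the Moore–Penrose pseudo-inverse and $\inf\emptyset=\infty$.

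**Theorem 2** (Cowen-Breen et al., 2026). *For every $\Sigma\succ0$,*
$$\inf_{\hat\theta\in\Theta_B}R(\hat\theta)=\inf_{\hat\theta\in\mathcal L_B}\operatorname{Var}(\hat\theta)=\mathcal V_B .$$
*If an allocation attains $\mathcal V_B$, then $\hat\theta_{\mathrm{MultiPPI}(\Sigma)}$ exists, has variance $\mathcal V_B$ under every $P\in\mathcal P_\Sigma$, and is minimax.*

The original statement writes $\mathcal V_B$ as a minimum. We use an infimum to include the cases where free queries prevent attainment or no feasible allocation covers $a$.

### 4.2 A lower bound in every direction

The theorem rests on the following inequality, which does not assume that the allocation covers $a$.

**Lemma 3.** *Let $\hat\theta$ be any measurable function of the data of an allocation $\underline n$. Then*
$$R(\hat\theta)\ \ge\ 2a^\top u-u^\top M(\underline n)\,u\qquad\text{for all }u\in\mathbb R^k .$$

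Appendix A contains the complete proofs of both statements.

## 5 Conclusion

Both halves of the minimax theorem come from the statistic $T_u$ with $Mu=a$. Applied to the data, it is the optimal linear estimator. Applied to Gaussian noise and corrected by the small term $\varepsilon g$, it is independent of the data and shows that no estimator does better in the worst case.

## References

- A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan and T. Zrnic (2023a). Prediction-powered inference. *Science* 382, 669–674.
- A. N. Angelopoulos, J. C. Duchi and T. Zrnic (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.
- C. Cowen-Breen, A. Agarwal, S. Bates, W. W. Cohen, J. Eisenstein, A. Globerson and A. Fisch (2026). Multiple-prediction-powered inference. arXiv:2603.27414.
- M. Croci, K. E. Willcox and S. J. Wright (2023). Multi-output multilevel best linear unbiased estimators via semidefinite programming. arXiv:2301.07831.
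- R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.
- M. A. Girshick and L. J. Savage (1951). Bayes and minimax estimates for quadratic loss functions. *Proc. Second Berkeley Symposium*, 53–73.
- J. L. Hodges and E. L. Lehmann (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symposium*, 13–22.
- E. L. Lehmann and G. Casella (1998). *Theory of Point Estimation*, 2nd ed. Springer.
- Y. Maruyama and W. E. Strawderman (2018). A Gaussian sequence approach for proving minimaxity: a review. arXiv:1810.02088.
- D. Schaden and E. Ullmann (2020). On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertainty Quantification* 8, 601–635.
- C. Stein (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symposium*, vol. 1, 187–195.
- H. L. Van Trees (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.
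- E. Weinstein and A. J. Weiss (1988). A general class of lower bounds in parameter estimation. *IEEE Trans. Information Theory* 34, 338–342.
- J. Wolfowitz (1950). Minimax estimates of the mean of a normal distribution with known variance. *Ann. Math. Statist.* 21, 218–230.
- E. H. Young (2026). The augmented van Trees inequality. arXiv:2603.04686.

## A Proofs

By the definition of $Q_I$, we have $(\Sigma Q_Iu)_I=u_I$, and hence $Q_I\Sigma Q_I=Q_I$. The samples are independent, so under any distribution with mean $\mu$ and covariance $\Sigma$,
$$\mathbb E\,T_u(X)=u^\top M\mu,\qquad 
\operatorname{Cov}\big(X^{(j)}_{I_j},T_u(X)\big)=u_{I_j},\qquad 
\operatorname{Var}T_u(X)=u^\top Mu. \tag{1}$$
The first identity holds whatever the covariance is.

### A.1 Proof of Theorem 2

Fix a feasible allocation and an estimator $\hat\theta$ based on its data. The matrix $M$ is positive semidefinite, and $u^\top Mu=0$ exactly when $u$ vanishes on every $I_j$. Thus the allocation covers $a$ if and only if $a\in(\ker M)^\perp=\operatorname{range}M$.

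If it does not cover $a$, then $a^\top u$ is unbounded above on $\ker M$, and Lemma 3 gives $R(\hat\theta)=\infty$.

If it covers $a$, take $u=M^\dagger a$, so that $Mu=a$. Lemma 3 gives $R(\hat\theta)\ge a^\top M^\dagger a$. By (1), $T_u(X)$ is unbiased with variance exactly $a^\top M^\dagger a$. It belongs to $\mathcal L_B$, with weights $\lambda_I=n_I(Q_Iu)_I$.

Taking infima over feasible allocations gives the outer inequalities in
$$\mathcal V_B\le\inf_{\Theta_B}R\le\inf_{\mathcal L_B}\operatorname{Var}\le\mathcal V_B .$$
The middle inequality holds because the mean-squared error of a member of $\mathcal L_B$ is its variance, which is constant on $\mathcal P_\Sigma$. If an allocation attains $\mathcal V_B$, its statistic $T_u(X)$ attains both infima. ∎

### A.2 Proof of Lemma 3

Assume $R(\hat\theta)<\infty$, and fix $u\in\mathbb R^k$ and $\varepsilon>0$. Take independent $g\sim\mathcal N(0,1)$ and $Z^{(1)},\dots,Z^{(N)}\sim\mathcal N(0,\Sigma)$, and set
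$$\mu=\frac g\varepsilon\,u,\qquad X^{(j)}=\mu+Z^{(j)},\qquad W=T_u(Z)-\varepsilon g .$$
Evaluate $\hat\theta$ on the data $(X^{(j)}_{I_j})_j$, and let $\Delta=\hat\theta-a^\top\mu$. Given $g$, the $X^{(j)}$ are i.i.d. with law $\mathcal N(\mu,\Sigma)\in\mathcal P_\Sigma$. Hence $\mathbb E\Delta^2\le R(\hat\theta)$, and in particular $\hat\theta$ is square-integrable.

By (1) applied to $Z$, for every $j$,
$$\operatorname{Cov}\big(X^{(j)}_{I_j},W\big)
=\operatorname{Cov}\big(Z^{(j)}_{I_j},T_u(Z)\big)-\operatorname{Cov}(\mu_{I_j},\varepsilon g)
=u_{I_j}-u_{I_j}=0 .$$
The data and $W$ are linear in $(g,Z)$, so they are jointly Gaussian, and by (G) they are independent. Since $\mathbb EW=0$, it follows that $\mathbb E[\hat\theta W]=0$. Therefore
$$\mathbb E[\Delta W]=-\mathbb E[(a^\top\mu)W]=a^\top u .$$
Also $\mathbb EW^2=u^\top Mu+\varepsilon^2$ by (1). Expanding $\mathbb E(\Delta-W)^2\ge0$ now gives
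$$R(\hat\theta)\ \ge\ \mathbb E\Delta^2\ \ge\ 2\,\mathbb E[\Delta W]-\mathbb EW^2\ =\ 2a^\top u-u^\top Mu-\varepsilon^2 .$$
Since $\varepsilon>0$ was arbitrary, the lemma follows. ∎
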